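# Injectivity on Average Is Necessary and Sufficient for Randomized Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Camaño, Epperly, Meyer, and Tropp proved that three standard algorithms for low-rank approximation succeed whenever the test matrix is an *oblivious subspace injection* (OSI). Their error bounds depend on the smallest singular value of the test matrix on a fixed subspace.

This paper replaces the smallest squared singular value with a *harmonic mean*. The resulting theorem contains the OSI theorem, and it can improve the error bound by a factor proportional to the target rank $r$. A converse shows that the new hypothesis is essentially the weakest possible. If the randomized SVD attains a constant-factor guarantee at rank $2r$ with $\mathcal O(r)$ test vectors, then the span of those vectors has a basis that satisfies the hypothesis.

The paper also strengthens the single-pass guarantee. A regularized generalized Nyström method attains relative error $1+\varepsilon$ from any two independent OSIs with constant injectivity and subspace dimension $\mathcal O(r/\varepsilon)$. The second sketch does not need to be larger than the first.

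## 1 Introduction

Many algorithms approximate a matrix $A\in\mathbb F^{n\times d}$ from a sketch $Y=A\Omega$, where $\Omega\in\mathbb F^{d\times k}$ is a random *test matrix* and $\mathbb F\in\{\mathbb R,\mathbb C\}$. Structured test matrices make the sketch cheap, but they lack the independence on which the Gaussian theory relies. This paper determines, up to constants, which distributions with $k=\mathcal O(r)$ columns support approximation at ranks of order $r$.

We study three approximations:

- **Randomized SVD (RSVD):** $\widehat A=YY^\dagger A$.
- **Nyström,** for positive semidefinite (psd) $A$: $\widehat A=Y(\Omega^*Y)^\dagger Y^*$.
- **Generalized Nyström,** with an independent test matrix $\Psi\in\mathbb F^{n\times p}$: $\widehat A=Y(\Psi^*Y)^\dagger\Psi^*A$.

The benchmark is $\tau_r^2(A):=\|A-[\![A]\!]_r\|_{\rm F}^2$, where $[\![A]\!]_r$ is a best rank-$r$ approximation.

### 1.1 Context: Subspace injections (OSIs)

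Camaño et al. [CEMT25] isolated a one-sided condition that justifies all three methods.

**Definition 1.1** (Oblivious subspace injection). A random matrix $\Omega\in\mathbb F^{d\times k}$ is an *$(R,\alpha)$-OSI*, where $\alpha\in(0,1]$, if $\mathbb E[\Omega\Omega^*]=I$ and each fixed orthonormal matrix $Q$ with at most $R$ columns satisfies $Q^*\Omega\Omega^*Q\succeq\alpha I$ with probability at least $19/20$.

**Imported Theorem 1.2** (OSIs for low-rank approximation, [CEMT25, Thm. 1.3]). *Let $\Omega$ be an $(r,\alpha)$-OSI. Each of these bounds holds with probability at least $4/5$.*

1. *RSVD satisfies $\|A-\widehat A\|_{\rm F}^2\le(\mathrm C/\alpha)\,\tau_r^2(A)$.*
2. *Nyström satisfies $\|A-\widehat A\|_*\le(\mathrm C/\alpha)\,\|A-[\![A]\!]_r\|_*$.*
3. *If $\Psi$ is a $(k,\alpha)$-OSI, generalized Nyström satisfies $\|A-\widehat A\|_{\rm F}^2\le(\mathrm C/\alpha)^2\,\tau_r^2(A)$.*

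These bounds treat every direction as if it were as badly compressed as the worst one. The Gaussian analysis of Halko, Martinsson & Tropp [HMT11, Thm. 10.5] is more economical, since it involves only the *trace* of $(Q^*\Omega\Omega^*Q)^{-1}$. That argument uses the fact that a Gaussian matrix acts independently on the leading and trailing singular subspaces of $A$. For a general test matrix, the trailing part may align with the most compressed direction.

### 1.2 Injectivity on average is sufficient

Our first result shows that an average is enough, with no independence assumption. For a psd matrix $M$, let $\kappa_m(M)$ be the sum of its $m$ largest eigenvalues, or of all its eigenvalues if there are fewer.

**Definition 1.3** (Harmonic subspace injection). Let $1\le m\le R$ and $\alpha\in(0,1]$. A random matrix $\Omega\in\mathbb F^{d\times k}$ is an *$(R,m,\alpha)$-HSI* if it has two properties.

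1. **Normalization.** $\mathbb E[\Omega\Omega^*]\preceq I$.
2. **Injectivity on average.** For each fixed orthonormal matrix $Q$ with at most $R$ columns, with probability at least $19/20$, the matrix $Q^*\Omega\Omega^*Q$ is invertible and
$$\kappa_m\big((Q^*\Omega\Omega^*Q)^{-1}\big)\le m/\alpha. \tag{1.1}$$

Condition (1.1) says that the $m$ smallest squared singular values of $\Omega^*Q$ have harmonic mean at least $\alpha$. For $m=1$, it is the injectivity condition of an OSI. It becomes weaker as $m$ grows.

**Theorem 1.4** (HSIs for low-rank approximation). *Fix $A\in\mathbb F^{n\times d}$, a target rank $1\le r\le\min\{n,d\}$, and an integer $s\ge0$. Let $\Omega\in\mathbb F^{d\times k}$ be an $(r+s,m,\alpha)$-HSI with $m=\min\{r,s+1\}$. Define*
$$\Gamma:=1+\frac{\mathrm C}{\alpha}\cdot\frac{m}{s+1}\le 1+\frac{\mathrm C}{\alpha}.$$
*Each of these bounds holds with probability at least $4/5$.*

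1. ***Randomized SVD.*** $\|A-\widehat A\|_{\rm F}^2\le\Gamma\,\tau_r^2(A)$.
2. ***Nyström approximation.*** *If $A$ is psd, $\|A-\widehat A\|_*\le\Gamma\,\|A-[\![A]\!]_r\|_*$.*
3. ***Generalized Nyström approximation.*** *If $\Psi$ is an independent $(k,\beta)$-OSI, $\|A-\widehat A\|_{\rm F}^2\le(41/\beta)\,\Gamma\,\tau_r^2(A)$.*

The case $s=0$ recovers Imported Theorem 1.2. Each additional subspace dimension allows one more singular value into the average. At $s=r$, the hypothesis amounts to the trace bound $\operatorname{Tr}(Q^*\Omega\Omega^*Q)^{-1}=\mathcal O(r/\alpha)$ on subspaces of dimension $2r$.

Table 1 shows the gain for test matrices with a random diagonal factor. Proposition 5.2 gives a stronger separation. There, Theorem 1.4 yields a constant factor, while Imported Theorem 1.2 yields a factor of order at least $r$ for *every* basis of the range of $\Omega$.

| Law of the diagonal entries of $D$ | Best factor from Imported Theorem 1.2 | Factor from Theorem 1.4 |
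|---|---|---|
| Two-point law (Proposition 5.2) | $\gtrsim r$ | $\mathcal O(1)$ |
| $\chi_3/\sqrt3$ | $\gtrsim r^{2/3}$ | $\mathcal O(1)$ |
| Complex standard normal | $\gtrsim r$ | $\mathcal O(\log r)$ |
| Uniform on $[-\sqrt3,\sqrt3]$ | $\gtrsim r^2$ | $\mathcal O(r)$ |

**Table 1: RSVD error factors: OSI versus HSI.** The test matrix is $D\Omega_0$, where $D$ has iid diagonal entries and $\Omega_0$ is an OSI with constant injectivity, as in Proposition 5.1.

### 1.3 Injectivity on average is necessary

The RSVD depends only on the range of $\Omega$, so any converse must allow a change of basis. With that allowance, the HSI property is forced.

**Theorem 1.5** (Successful test matrices are HSIs). *Let $\Omega\in\mathbb F^{d\times k}$ have an arbitrary distribution. Let $2r\le d$ and $\Gamma\ge1$. Suppose that, for each matrix $A$ with $d$ columns, the RSVD satisfies*
$$\|A-\widehat A\|_{\rm F}^2\le\Gamma\,\tau_{2r}^2(A)\quad\text{with probability at least }19/20.$$
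*Then there is a nonrandom positive definite matrix $\Sigma$ for which*
$$\widetilde\Omega:=\Omega\,\big((\Omega^*\Sigma\Omega)^\dagger\big)^{1/2}$$
*has the same range as $\Omega$ and is a $(2r,r,\alpha)$-HSI with $\alpha=r/(4(k+1)\Gamma)$.*

When $k=\mathcal O(r)$, the two theorems match. A $(2r,r,\alpha)$-HSI gives the factor $\mathcal O(1/\alpha)$ at rank $r$. Conversely, the factor $\Gamma$ at rank $2r$ gives a $(2r,r,\alpha)$-HSI with $1/\alpha=\mathcal O(\Gamma)$. The only losses are constant factors, a factor of two in the rank, and the value of the constant success probability.

### 1.4 Relative error in one pass

Part 3 of Imported Theorem 1.2 has two further limitations. Its error factor does not approach one. It also requires $\Psi$ to be injective in dimension $k$, so the oversampling costs of the two test matrices multiply. Our last result removes both limitations.

**Theorem 1.6** (One pass with sketches of equal size). *Let $r,s\ge1$. Let $\Omega$ be an $(r+s,r,\alpha)$-HSI, and let $\Psi$ be an independent $(r+s,\beta)$-OSI. From the sketches $A\Omega$ and $\Psi^*A$, Algorithm 1 computes a matrix $\widehat A$ of rank at most $\min\{k,p\}$ for which*
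$$\|A-\widehat A\|_{\rm F}^2\le\Big(1+\frac{\mathrm C\,r}{\alpha\beta s}\Big)\,\tau_r^2(A)\quad\text{with probability at least }4/5.$$

For example, Beretta et al. [BBG+26, Thm. 1.1] prove that a real SparseStack matrix with $\mathcal O(R)$ columns and $\mathcal O(\sqrt{\log R})$ nonzeros per row is an $(R,\mathrm c)$-OSI. Theorem 1.6 then gives the factor $1+\varepsilon$ in one pass, with $k=p=\mathcal O(r/\varepsilon)$ and sketching time $\mathcal O(\operatorname{nnz}(A)\sqrt{\log(r/\varepsilon)})$.

For comparison, the standard bounds for generalized Nyström require $p$ of order $r/\varepsilon^2$, even with dense sign or Gaussian matrices [CW09; TYUC17, Thm. 4.3]. See [EW26] for lower bounds on that estimator. The method of Boutsidis, Woodruff & Zhong [BWZ16] takes a third sketch.

Camaño et al. [CEMT25, Sec. 2.5] note that truncation avoids the double oversampling but harms accuracy, and they ask for a method without this tradeoff. Theorem 1.6 supplies one at the level of error bounds. We have not tuned its constants or tested it numerically.

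### 1.5 Related work and proof ideas

Townsend & Wang [TW26] show that the OSI property does not imply relative error when the subspace dimension equals the target rank. This is consistent with our results, whose factors approach one only when $s\gg r$. Their positive results need injectivity close to one. Huang, Rudelson & Tikhomirov [HRT26] show that SparseStacks with constant sparsity and $\mathcal O(r)$ columns do not have constant injectivity, which is one reason to seek weaker hypotheses. Cohen, Nelson & Woodruff [CNW16] pass from subspaces to matrices of low stable rank, under two-sided assumptions.

Our sufficiency proofs apply (1.1) to a *random* subspace, spanned by Gaussian combinations of the rows of $A$. This subspace appears only in the analysis. The exchange of quantifiers resembles Oliveira's transfer principle [Oli16]. Lemma 2.1 refines the Gaussian test for positive semidefiniteness of Needell, Swartworth & Woodruff [NSW22]; see also [AN13]. The connection between Gaussian sketching and ridge regularization is developed in [DLLM20].

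The converse chooses a basis by maximizing a log-determinant, in the spirit of Kiefer & Wolfowitz [KW60] and Forster [For02]. Algorithm 1 combines a regularized core matrix, an idea found in [GTZ97, Nak20], with the singular value shrinkage analyzed by Koltchinskii, Lounici & Tsybakov [KLT11].

### 1.6 Outline and notation

Sections 2, 3, and 4 prove Theorems 1.4, 1.6, and 1.5, respectively. Section 5 presents examples.

The norms $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$ are the Euclidean or spectral, Frobenius, and nuclear norms. A matrix $Q$ is *orthonormal* if $Q^*Q=I$. We write $[M;N]$ for vertical stacking. The letters $\mathrm c,\mathrm C$ denote positive universal constants. We often use Ky Fan's principle: $\kappa_m(M)$ is the maximum of $\operatorname{Tr}(V^*MV)$ over orthonormal $V$ with at most $m$ columns.

## 2 Randomized matrix computations via HSIs

We first turn (1.1) into a statement about matrices of arbitrary rank. We then treat the three algorithms in turn.

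### 2.1 Basic technical observation: Gaussian probes detect a bad sketch

**Lemma 2.1** (Gaussian probes). *Fix $Y\in\mathbb F^{n\times k}$, integers $r\ge0$ and $s\ge1$, and a positive number $\mu\ge1100\,\tau_r^2(Y)/s$. Let $S\in\mathbb F^{n\times(r+s)}$ have iid standard normal entries over $\mathbb F$. Define*
$$\varphi(a):=\sup\big\{|\langle a,Sc\rangle|^2:\ \|Y^*Sc\|_2\le1\big\}\in[0,\infty].$$
*For each fixed $a\in\mathbb F^n$, with probability at least $19/20$,*
$$\varphi(a)\ge a^*(YY^*+\mu I)^{-1}a.$$

*Proof.* Assume $a\ne0$. Set
$$u:=(YY^*+\mu I)^{-1}a,\qquad\theta:=a^*u>0,\qquad M:=YY^*-\theta^{-1}aa^*.$$
Then $Mu=(a-\mu u)-a=-\mu u$. Since $M$ is a negative rank-one perturbation of $YY^*$, its other eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}$ satisfy $0\le\lambda_i\le\sigma_i^2(Y)$. Choose orthonormal eigenvectors $u_i$ for these eigenvalues. The vectors $g:=S^*u/\|u\|_2$ and $g_i:=S^*u_i$ are iid standard normal in $\mathbb F^{r+s}$.

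As a function of $(g_i)_{i\le r}$, choose an orthogonal projector $\Pi$ of rank exactly $s$ that annihilates these vectors. For $c:=\Pi g/\|\Pi g\|_2$, we have
$$c^*S^*MSc=T-\mu\|\Pi g\|_2^2,\qquad\text{where } T:=\sum_{i>r}\lambda_i|\langle g_i,c\rangle|^2 .$$
Because $c$ is a unit vector, the conditional law of $T$ given $g$ and $(g_i)_{i\le r}$ does not depend on those vectors. Hence $T$ is independent of $\|\Pi g\|_2^2$, and $\mathbb ET\le\tau_r^2(Y)$.

In either field, the Chernoff bound for a chi-square variable gives $\mathbb P\{\|\Pi g\|_2^2\le ts\}\le(\mathrm et)^{s/2}$ for $0\le t\le1/\mathrm e$. Thus this probability is at most $\sqrt{\mathrm et}$ for all $t\ge0$. By independence and Jensen's inequality,
$$\mathbb P\{c^*S^*MSc\ge0\}\le\mathbb E\sqrt{\frac{\mathrm eT}{\mu s}}\le\sqrt{\frac{\mathrm e}{1100}}<\frac1{20}.$$
Outside this event, $\theta\|Y^*Sc\|_2^2<|\langle a,Sc\rangle|^2$, and so $\varphi(a)\ge\theta$. ∎

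The next result is the main tool. It does not use the normalization of $\Omega$, and its parameter $\mu_0$ can be computed from the sketch.

**Proposition 2.2** (A matrix nearly factors through its sketch). *Let $\Omega$ be an $(r+s,m,\alpha)$-HSI with $s\ge1$. Fix $A\in\mathbb F^{n\times d}$, and set $Y:=A\Omega$ and $\mu_0:=1100\,\tau_r^2(Y)/s$. With probability at least $17/18$, for every $\mu\ge\mu_0$, there are matrices $H,N$ such that*
$$A=YH+\sqrt\mu\,N\quad\text{and}\quad\kappa_m(H^*H+N^*N)\le2m/\alpha. \tag{2.1}$$

*Proof.* For $\mu>0$, define $\Theta_\mu:=A^*(YY^*+\mu I)^{-1}A$. Let $\mathcal B$ be the event that $\kappa_m(\Theta_\mu)>2m/\alpha$ for some $\mu>\mu_0$. We first show that $\mathbb P(\mathcal B)\le1/18$.

Draw $S$ as in Lemma 2.1, independent of $\Omega$. Let $Q$ be an orthonormal basis for $\operatorname{range}(A^*S)$; it has at most $r+s$ columns. By conditioning on $S$, we see that the event $\mathcal G$ on which (1.1) holds for $Q$ has probability at least $19/20$.

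On $\mathcal G$, put $K:=Q(Q^*\Omega\Omega^*Q)^{-1}Q^*$. For $v\in\mathbb F^d$ and $x\in\operatorname{range}(Q)$, the Cauchy–Schwarz inequality gives
$$|\langle v,x\rangle|^2\le(v^*Kv)\,\|\Omega^*x\|_2^2 .$$
Taking $x=A^*Sc$ yields $\varphi(Av)\le v^*Kv$. Therefore, on $\mathcal G$,
$$\sum_i\varphi(Av_i)\le m/\alpha\quad\text{for every orthonormal family }(v_i)\text{ of size at most }m. \tag{2.2}$$

Now condition on a value of $\Omega$ in $\mathcal B$. Choose $\mu>\mu_0$ and an orthonormal family $(v_i)$ of size at most $m$ so that the weights $\theta_i:=v_i^*\Theta_\mu v_i$ sum to more than $2m/\alpha$. These choices do not depend on $S$.

By Lemma 2.1, each inequality $\varphi(Av_i)\ge\theta_i$ fails with probability at most $1/20$. By Markov's inequality, the failing indices carry at most half of the total weight with probability at least $9/10$. In that case, (2.2) is violated. We conclude that
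$$\tfrac9{10}\,\mathbb P(\mathcal B)\le\mathbb P(\mathcal G^{\sf c})\le\tfrac1{20}.$$

Outside $\mathcal B$, for $\mu>\mu_0$, take
$$H:=Y^*(YY^*+\mu I)^{-1}A\quad\text{and}\quad N:=\sqrt\mu\,(YY^*+\mu I)^{-1}A.$$
Then $A=YH+\sqrt\mu N$ and $H^*H+N^*N=\Theta_\mu$, which gives (2.1). These matrices remain bounded as $\mu\downarrow\mu_0$, so a subsequential limit handles $\mu=\mu_0$. ∎

### 2.2 The randomized SVD

We use Proposition 2.2 for the most compressed directions. For the others, we use the norm bound from [CEMT25, Lem. 2.1].

*Proof of Theorem 1.4, part 1.* We prove the bound with probability at least $7/8$. Let $V\in\mathbb F^{d\times r}$ hold $r$ leading right singular vectors of $A$. Define
$$A_\perp:=A(I-VV^*),\qquad P:=YY^\dagger,\qquad E:=(I-P)A,\qquad z:=\|A_\perp\Omega\|_{\rm F}^2.$$
Then
$$\|E\|_{\rm F}^2=\|EV\|_{\rm F}^2+\|(I-P)A_\perp\|_{\rm F}^2\le\|EV\|_{\rm F}^2+\tau_r^2(A). \tag{2.3}$$
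Normalization gives $\mathbb Ez\le\tau_r^2(A)$. Hence $z\le60\,\tau_r^2(A)$, except with probability $1/60$. Also, $\tau_r^2(Y)\le z$, because $Y-A_\perp\Omega$ has rank at most $r$.

If $s\ge1$, Proposition 2.2 gives $E=\sqrt{\mu_0}\,(I-P)N$, except with probability $1/18$. It follows that
$$\kappa_m(E^*E)\le\frac{2m\mu_0}{\alpha}\le\frac{4400\,m}{\alpha(s+1)}\,z. \tag{2.4}$$

**Case $s\ge r$.** Here $m=r$, so $\|EV\|_{\rm F}^2\le\kappa_m(E^*E)$. The result follows from (2.3) and (2.4).

**Case $s<r$.** Here $m=s+1$. Except with probability $1/20$, the matrix $J:=(V^*\Omega\Omega^*V)^{-1}$ exists and $\kappa_{s+1}(J)\le(s+1)/\alpha$. Its $(s+1)$st largest eigenvalue is then at most $1/\alpha$.

Let $\Pi$ project onto $s$ leading eigenvectors of $J$. Then $\|EV\Pi\|_{\rm F}^2\le4400z/\alpha$. This follows from (2.4) if $s\ge1$, and it is trivial if $s=0$.

For the remaining directions, the identity $E\Omega=0$ implies
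$$EV=-(I-P)A_\perp\Omega\,(V^*\Omega)^\dagger .$$
The Gram matrix of $(V^*\Omega)^\dagger$ is $J$, so $\|(V^*\Omega)^\dagger(I-\Pi)\|_2^2\le1/\alpha$. Thus $\|EV(I-\Pi)\|_{\rm F}^2\le z/\alpha$. Altogether, $\|EV\|_{\rm F}^2\le4401z/\alpha$, and (2.3) gives the result.

In both cases, the failure probability is at most $\frac1{60}+\frac1{18}+\frac1{20}<\frac18$. ∎

### 2.3 Nyström approximation

*Proof of Theorem 1.4, part 2.* Let $P$ project onto $\operatorname{range}(A^{1/2}\Omega)$. The Nyström residual equals $A^{1/2}(I-P)A^{1/2}$; see [GM16]. Its nuclear norm is therefore $\|(I-P)A^{1/2}\|_{\rm F}^2$. Apply part 1 to $A^{1/2}$, and note that $\tau_r^2(A^{1/2})=\|A-[\![A]\!]_r\|_*$. ∎

### 2.4 Generalized Nyström approximation

We follow the sketch-and-solve argument of [TYUC17, CEMT25].

*Proof of Theorem 1.4, part 3.* Condition on $\Omega$. Let $U$ be an orthonormal basis for $\operatorname{range}(Y)$, and let $E$ be the RSVD residual. Except with probability $\frac1{20}+\frac1{40}$, we have $\sigma_{\min}^2(\Psi^*U)\ge\beta$ and $\|\Psi^*E\|_{\rm F}^2\le40\|E\|_{\rm F}^2$. On this event, $\widehat A=U(\Psi^*U)^\dagger\Psi^*A$, and
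$$\|A-\widehat A\|_{\rm F}^2=\|E\|_{\rm F}^2+\|(\Psi^*U)^\dagger\Psi^*E\|_{\rm F}^2\le(41/\beta)\,\|E\|_{\rm F}^2.$$
Apply part 1. The total failure probability is at most $\frac18+\frac1{20}+\frac1{40}=\frac15$. ∎

### 2.5 Discussion: Averaging requires extra dimensions

One cannot take $m=r$ and $s=0$ in Theorem 1.4. Let $x$ be a uniformly random unit vector in $\mathbb R^{r+1}$, and let $\Omega$ be an orthonormal basis for $x^\perp$. If $Q$ spans a hyperplane with unit normal $w$, then
$$\operatorname{Tr}(Q^*\Omega\Omega^*Q)^{-1}=r-1+\langle x,w\rangle^{-2}.$$
This is $\mathcal O(r)$ with probability $19/20$, so $\Omega$ is an $(r,r,\mathrm c)$-HSI.

Take $A=\operatorname{diag}(\sqrt{r+1}\,I_r,1)$, for which $\tau_r^2(A)=1$. The squared RSVD error equals $\|A^{-1}x\|_2^{-2}$. By Markov's inequality for $x_{r+1}^2$, this error is at least $(r+1)/3$ with probability at least $1/2$.

## 3 Relative error from a single pass

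The algorithm below uses the same two sketches as generalized Nyström. It regularizes the core matrix and then shrinks the singular values. Both parameters are computed from the sketches.

**Algorithm 1** (Generalized Nyström with shrinkage)

**Input:** Matrix $A$, test matrices $\Omega,\Psi$, and parameters $r,s,\alpha,\beta$.

1. Form $Y=A\Omega$, $X=\Psi^*A$, and $W=X\Omega$.
2. Set $\mu=1100\,\tau_r^2([W;Y])/s$ and $\eta=\sqrt{6\mu/(\alpha\beta)}$.
3. Form $A_0=Y(W^*W+\mu I)^\dagger W^*X$ in factored form.
4. Return the matrix $\widehat A$ obtained from $A_0$ by replacing each singular value $\sigma$ with $\max\{\sigma-\eta,0\}$.

When $k,p\le n+d$, steps 2–4 cost $\mathcal O((n+d)(k+p)^2)$ operations.

### 3.1 The regularized core

**Proposition 3.1** (Error before shrinkage). *Under the hypotheses of Theorem 1.6, the error $\Delta:=A_0-A$ satisfies $\kappa_r(\Delta^*\Delta)\le r\eta^2$ with probability at least $8/9$.*

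*Proof.* We apply Proposition 2.2 twice. First, condition on $\Psi$ and use the input $[X;A]$, whose sketch under $\Omega$ is $[W;Y]$. Except with probability $1/18$,
$$X=WH+\sqrt\mu\,N_1,\qquad A=YH+\sqrt\mu\,N_2,\qquad\kappa_r(M)\le2r/\alpha,$$
where $M:=H^*H+N_1^*N_1+N_2^*N_2$.

Second, condition on $\Omega$ and use the input $Y^*$, whose sketch under $\Psi$ is $W^*$. Here $m=1$, and our value of $\mu$ is admissible because $\tau_r^2(W)\le\tau_r^2([W;Y])$. Take adjoints in (2.1). Except with probability $1/18$,
$$Y=FW_\mu,\qquad\text{where } W_\mu:=[W;\sqrt\mu\,I]\text{ and }\|F\|_2^2\le2/\beta.$$
In particular, $YW_\mu^\dagger W_\mu=Y$ and $\|YW_\mu^\dagger\|_2^2\le2/\beta$.

Now $A_0=YW_\mu^\dagger[X;0]$, while $[X;0]=W_\mu H+\sqrt\mu\,[N_1;-H]$. Consequently,
$$\Delta=\sqrt\mu\,\big(YW_\mu^\dagger[N_1;-H]-N_2\big).$$
This identity implies $\Delta^*\Delta\preceq\mu(1+2/\beta)M$. Hence $\kappa_r(\Delta^*\Delta)\le6r\mu/(\alpha\beta)=r\eta^2$. ∎

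### 3.2 Shrinkage

The error $\Delta$ may have many singular values of size $\eta$. After shrinkage, we pay for only $\mathcal O(r)$ of them. The proof adapts [KLT11, Thm. 1], which assumes a spectral-norm bound on $\Delta$.

**Lemma 3.2** (Shrinkage). *Suppose that $\Delta=A_0-A$ satisfies $\kappa_r(\Delta^*\Delta)\le r\eta^2$. Then the output of step 4 satisfies*
$$\|A-\widehat A\|_{\rm F}^2\le\tau_r^2(A)+12\,r\eta^2.$$

*Proof.* The case $\eta=0$ is immediate, so assume $\eta>0$. Split $\Delta=\Delta_1+\Delta_2$ with $\Delta_1=[\![\Delta]\!]_r$. Then $\|\Delta_1\|_{\rm F}\le\sqrt r\,\eta$ and $\|\Delta_2\|_2\le\eta$.

The matrix $\widehat A$ minimizes $B\mapsto\frac12\|A_0-B\|_{\rm F}^2+\eta\|B\|_*$. Thus $\widehat G:=(A_0-\widehat A)/\eta$ is a subgradient of the nuclear norm at $\widehat A$. If $U,V$ are the orthonormal factors in a compact SVD of $[\![A]\!]_r$, then
$$G:=UV^*+\eta^{-1}(I-UU^*)\Delta_2(I-VV^*)$$
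is a subgradient at $[\![A]\!]_r$. Moreover,
$$\Delta-\eta G=\Delta_1+\big(UU^*\Delta_2+(I-UU^*)\Delta_2VV^*\big)-\eta UV^*.$$
The three terms have Frobenius norms at most $\sqrt r\,\eta$, $\sqrt{2r}\,\eta$, and $\sqrt r\,\eta$. Hence $\|\Delta-\eta G\|_{\rm F}^2\le12r\eta^2$.

Put $Z:=\widehat A-[\![A]\!]_r$. Monotonicity of subgradients gives $\operatorname{Re}\langle\widehat G-G,Z\rangle\ge0$. Since $\widehat A-A=\Delta-\eta\widehat G$,
$$\begin{aligned}\|\widehat A-A\|_{\rm F}^2-\tau_r^2(A)&=2\operatorname{Re}\langle\widehat A-A,Z\rangle-\|Z\|_{\rm F}^2\\&\le2\operatorname{Re}\langle\Delta-\eta G,Z\rangle-\|Z\|_{\rm F}^2\le\|\Delta-\eta G\|_{\rm F}^2.\end{aligned}$$
This proves the lemma. ∎

*Proof of Theorem 1.6.* Let $A_\perp:=A-[\![A]\!]_r$. By independence and normalization,
$$\mathbb E\,\tau_r^2([W;Y])\le\mathbb E\|\Psi^*A_\perp\Omega\|_{\rm F}^2+\mathbb E\|A_\perp\Omega\|_{\rm F}^2\le2\,\tau_r^2(A).$$
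Markov's inequality gives $\eta^2\le\mathrm C\,\tau_r^2(A)/(\alpha\beta s)$, except with probability $1/20$. Combine this bound with Proposition 3.1 and Lemma 3.2. The failure probability is at most $\frac19+\frac1{20}<\frac15$. ∎

## 4 The HSI property is necessary

To prove Theorem 1.5, we find a metric $\Sigma$ in which orthonormalizing the test vectors produces a normalized matrix. We then run the RSVD on an input whose trailing part is $\Sigma^{1/2}$.

### 4.1 Choosing the basis

**Lemma 4.1** (Normalizing a random subspace). *Let $U$ be a random orthonormal matrix with $d$ rows and at most $k$ columns. There is a nonrandom positive definite matrix $\Sigma$ such that*
$$\mathbb E\big[U(U^*\Sigma U)^{-1}U^*\big]\preceq I\quad\text{and}\quad\operatorname{Tr}\Sigma\le k+1.$$

*Proof.* On the positive definite cone, consider
$$f(\Sigma):=\mathbb E\log\det(U^*\Sigma U)+d^{-1}\log\det\Sigma-\operatorname{Tr}\Sigma.$$
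In terms of the extreme eigenvalues of $\Sigma$,
$$f(\Sigma)\le(k+1)\max\{0,\log\lambda_{\max}\}+d^{-1}\log\lambda_{\min}-\lambda_{\max}.$$
Thus $f\to-\infty$ as $\lambda_{\min}\to0$ or $\lambda_{\max}\to\infty$, and $f$ attains a maximum.

On compact subsets of the cone, the integrand and its derivative are bounded uniformly in $U$. We may therefore differentiate under the expectation. At the maximizer,
$$\mathbb E\big[U(U^*\Sigma U)^{-1}U^*\big]+d^{-1}\Sigma^{-1}=I.$$
This gives the first claim. Multiplying by $\Sigma$ and taking the trace gives $\operatorname{Tr}\Sigma=\mathbb E[\operatorname{rank}U]+1\le k+1$. ∎

### 4.2 Proof of Theorem 1.5

Let $U$ be an orthonormal basis for $\operatorname{range}(\Omega)$, and take $\Sigma$ from Lemma 4.1. Define $\widetilde U:=U(U^*\Sigma U)^{-1/2}$. Then $\widetilde U^*\Sigma\widetilde U=I$, and
$$G:=\widetilde\Omega\widetilde\Omega^*=U(U^*\Sigma U)^{-1}U^*=\widetilde U\widetilde U^*.$$
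Hence $\widetilde\Omega$ has the same range as $\Omega$, and $\mathbb EG\preceq I$.

To verify (1.1), fix an orthonormal matrix $Q$ with at most $2r$ columns. For $t>0$, consider the input
$$A_t:=[\sqrt t\,Q^*;\ \Sigma^{1/2}].$$
Its first block has rank at most $2r$, so $\tau_{2r}^2(A_t)\le\operatorname{Tr}\Sigma\le k+1$. By hypothesis, with probability at least $19/20$, the RSVD satisfies $\|A_t-\widehat A_t\|_{\rm F}^2\le\Gamma(k+1)$.

The range of $\widehat A_t$ lies in the range of $A_t\widetilde U$, so $\widehat A_tQ=A_t\widetilde UT$ for some matrix $T$. Also, $A_tQ=[\sqrt t\,I;\Sigma^{1/2}Q]$ and $\|\Sigma^{1/2}Q\|_{\rm F}^2\le k+1$. The triangle inequality yields
$$\big\|[\sqrt t\,I;0]-A_t\widetilde UT\big\|_{\rm F}^2\le(\sqrt\Gamma+1)^2(k+1)\le4\Gamma(k+1).$$
The left-hand side equals $t\|I-Q^*\widetilde UT\|_{\rm F}^2+\|T\|_{\rm F}^2$. This is a ridge regression objective, and its minimum over $T$ is $\operatorname{Tr}(Q^*GQ+t^{-1}I)^{-1}$. Therefore,
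$$\mathbb P\big\{\operatorname{Tr}(Q^*GQ+t^{-1}I)^{-1}\le4\Gamma(k+1)\big\}\ge19/20\quad\text{for each }t>0.$$
These events decrease as $t\to\infty$, so their intersection has probability at least $19/20$. On the intersection, $Q^*GQ$ is invertible and
$$\kappa_r\big((Q^*GQ)^{-1}\big)\le\operatorname{Tr}(Q^*GQ)^{-1}\le4\Gamma(k+1)=r/\alpha.$$
This completes the proof. ∎

**Remark 4.2** (Other algorithms). The same conclusion follows from a Frobenius-norm guarantee for any algorithm whose output has range inside $\operatorname{range}(A\Omega)$, because the RSVD is the best such approximation. This covers generalized Nyström and Algorithm 1. The conclusion also follows from a nuclear-norm guarantee for Nyström, since the Nyström error for $A^*A$ equals the squared RSVD error for $A$.

## 5 Examples: HSIs that are poor OSIs

### 5.1 Random diagonal factors

A few small entries in a diagonal factor ruin the smallest singular value. They affect the harmonic mean much less.

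**Proposition 5.1** (Diagonal scaling). *Let $\Omega_0\in\mathbb F^{d\times k}$, with $d\ge2r$, be a $(2r,\alpha_0)$-OSI whose injectivity bound fails with probability at most $1/40$. Let $D$ be an independent diagonal matrix whose entries $\xi_i$ are iid copies of $\xi$, where $\mathbb E|\xi|^2=1$. Set $\Omega:=D\Omega_0$.*

1. *Choose $t\in(0,1]$ with $\mathbb P\{|\xi|^2<t\}\le1/(320r)$, and put $\theta:=\mathbb E[1/\max\{|\xi|^2,t\}]$. Then $\Omega$ is a $(2r,r,\alpha_0/(320\theta))$-HSI.*
2. *If $\mathbb P\{|\xi|^2\le t'\}\ge1/r$, then $\Omega$ is not an $(r,\alpha)$-OSI for any $\alpha>2t'$.*

*Proof.* Independence gives $\mathbb E[\Omega\Omega^*]=I$. Fix an orthonormal matrix $Q$ with at most $2r$ columns. Let $\Pi$ project onto the coordinates where $|\xi_i|^2<t$, and let $L:=\operatorname{diag}(\max\{|\xi_i|^2,t\})$. Markov's inequality shows that
$$\operatorname{Tr}(Q^*\Pi Q)\le\tfrac12\quad\text{and}\quad\operatorname{Tr}(Q^*L^{-1}Q)\le160\,r\theta,$$
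each except with probability $1/80$. The first bound implies $Q^*\Pi Q\preceq Q^*(I-\Pi)Q$, and hence $Q^*LQ\preceq2Q^*DD^*Q$.

Conditional on $D$, apply the injectivity of $\Omega_0$ to $\operatorname{range}(D^*Q)$. Except with probability $1/40$, we get $Q^*\Omega\Omega^*Q\succeq\alpha_0Q^*DD^*Q$. Since $(Q^*LQ)^{-1}\preceq Q^*L^{-1}Q$, these bounds give
$$\operatorname{Tr}(Q^*\Omega\Omega^*Q)^{-1}\le320\,r\theta/\alpha_0$$
with probability at least $19/20$. This proves part 1.

For part 2, with probability at least $1-1/\mathrm e$, some index $i\le r$ has $|\xi_i|^2\le t'$. Given $D$, the first such index satisfies $\|\Omega_0^*e_i\|_2^2\le2$ with probability at least $1/2$. Thus, with probability above $1/20$, the fixed subspace $\operatorname{span}\{e_1,\dots,e_r\}$ contains a unit vector $x$ with $\|\Omega^*x\|_2^2\le2t'$. ∎

Suppose that $\mathbb P\{|\xi|^2\le t\}\asymp t^\gamma$ as $t\downarrow0$. We can then take both $t$ and $t'$ of order $r^{-1/\gamma}$. Integration gives $\theta=\mathcal O(1)$ for $\gamma=3/2$, $\theta=\mathcal O(\log r)$ for $\gamma=1$, and $\theta=\mathcal O(r)$ for $\gamma=1/2$. These are the last three rows of Table 1.

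### 5.2 The OSI property is not necessary in any basis

Every $(2r,r,\alpha)$-HSI satisfies the OSI injectivity condition with parameter $\alpha/r$. The next example shows that this loss is unavoidable, even after a change of basis. In particular, Theorem 1.5 is false with OSIs in place of HSIs.

**Proposition 5.2** (Separation). *For each $r\ge2$, there is an isotropic $(2r,r,\mathrm c)$-HSI $\Omega\in\mathbb R^{d\times k}$, with $k=\mathcal O(r)$, that has the following property. If $\widetilde\Omega$ is an $(r,1,\alpha)$-HSI whose range lies in the range of $\Omega$, then $\alpha\le80/r$.*

*Proof.* Let $\Omega_0$ have iid $\mathcal N(0,1/k)$ entries, where $k=\mathrm Cr$ is large enough that Proposition 5.1 applies with $\alpha_0=1/2$. Let $\xi>0$ satisfy $\xi^2=1/r$ with probability $1/r$ and $\xi^2=1+1/r$ otherwise. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^{-2}\le2$. Proposition 5.1, with $t=1/r$, shows that $\Omega=D\Omega_0$ is a $(2r,r,1/1280)$-HSI.

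Write $w_i:=\Omega^*e_i$ and $\mathcal I:=\{i:\xi_i^2=1/r\}$. By the law of large numbers, we can choose $d$ so large that, with probability at least $0.9$,
$$|\mathcal I|\ge\frac d{2r}\quad\text{and}\quad\sum_{i\in\mathcal I}w_iw_i^*\preceq\frac2{r^2}\sum_{i=1}^dw_iw_i^*.$$
Write $\widetilde\Omega=\Omega T$, where $T$ may be random. Normalization gives $\|\widetilde\Omega\|_{\rm F}^2\le10d$ with probability at least $0.9$. On both events, conjugating by $T$ and taking traces yields
$$\sum_{i\in\mathcal I}\|\widetilde\Omega^*e_i\|_2^2\le20d/r^2.$$
Hence at least $d/(4r)$ indices satisfy $\|\widetilde\Omega^*e_i\|_2^2\le80/r$.

An independent uniform sample of $r$ indices contains one of them with probability at least $1-\mathrm e^{-1/4}>0.2$. By averaging, some fixed coordinate subspace of dimension at most $r$ has injectivity at most $80/r$ with probability at least $0.8\cdot0.2>1/20$. ∎

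## 6 Conclusion

For test matrices with $\mathcal O(r)$ columns, injectivity on average characterizes constant-factor low-rank approximation, up to a change of basis and the constant losses described in Section 1.3. The same probing argument gives relative error in one pass from two sketches of equal size. Our single-pass results still require the second test matrix to be an OSI, and we do not know whether an efficient reconstruction exists when both are only HSIs.

## References

[AN13] A. Andoni and H. L. Nguyễn. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.

[BBG+26] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, and D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.

[BWZ16] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

[CEMT25] C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

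[CNW16] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[CW09] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[DLLM20] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020.

[EW26] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[GM16] A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *J. Mach. Learn. Res.* 17, 2016.

[GTZ97] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261, 1997.

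[HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.

[HRT26] H. Huang, M. Rudelson, and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.

[KLT11] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2011.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

[Nak20] Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.

[NSW22] D. Needell, W. Swartworth, and D. P. Woodruff. Testing positive semidefiniteness using linear measurements. *FOCS*, 2022.

[Oli16] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016. Extended version: arXiv:1312.2903.

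[TW26] A. Townsend and C. Wang. Oblivious subspace injection is not enough for relative error. arXiv:2604.10215, 2026.

[TYUC17] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38, 2017.
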